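# An interior-point method with automatically selected targets for block-structured linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a feasible full-Newton step interior-point algorithm (IPA) for linear optimization (LO) that computes its target point from the block structure of the constraint matrix. The matrix has $n$ columns and is given as a block-diagonal matrix plus a matrix of rank at most $k_1$. Each diagonal block has the same form with $k_2$ in place of $k_1$, and so on, until blocks of rank at most $k_h$ remain. We work in exact arithmetic and start from a strictly feasible point with duality gap $\zeta$ and complementarity products at least $\zeta/n^2$. For fixed $h$, the gap is reduced to $\epsilon$ in
$$O\Big(\sqrt{k_1k_2\cdots k_h}\,(\log n)^{(3h+4)/2}\log\frac{n\zeta}{\epsilon}\Big)$$
iterations. Thus the number of blocks enters only through logarithms. The same holds for the number of scenarios of a stochastic program with a fixed number of stages, and for the number of arcs of a multicommodity flow problem. The search direction may be obtained by the algebraic equivalent transformation (AET) with any of the functions $t$, $\sqrt t$ and $t-\sqrt t$.

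**Keywords** Linear optimization · Target-following methods · Algebraic equivalent transformation · Block-angular structure · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C51 · 90C06

## 1 Introduction

Since the work of Karmarkar (1984), the number of Newton steps has been the main measure by which IPAs are compared. For an LO problem with $n$ nonnegative variables, the classical path-following methods need $O(\sqrt n)$ steps to halve the duality gap (Roos et al. 1997; Wright 1997). Large problems usually consist of many small blocks joined by a few constraints or variables. This structure makes each step cheap (Birge and Qi 1988), and it can even give nearly linear total running time (Dong et al. 2021). The iteration bounds of these methods nevertheless grow polynomially with the number of blocks.

One way to look for better methods is to vary the search direction. In the AET technique of Darvay (2003), a function $\psi$ is applied to the centering equation before it is linearized. Darvay et al. (2016) used $\psi(t)=t-\sqrt t$, and Darvay et al. (2020) built a corrector–predictor IPA on this function. The latter authors asked which classes of problems benefit from a particular direction, and how the target point should be selected. They described as ideal an algorithm that makes its choice automatically, according to the structure of the problem.

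An AET leaves the central path unchanged, and this path can make about $\sqrt{n/\log^3n}$ sharp turns even in dimension $O(\log n)$ (Deza et al. 2008). We therefore concentrate on the target point, using the target-following framework of Jansen et al. (1996).

The closest earlier result is due to Lee and Sidford (2014, 2019). Building on Vaidya (1996), they chose weights by means of leverage scores and obtained $\tilde O(\sqrt m)$ steps per halving. Here $m$ is the rank of the constraint matrix, and $\tilde O$ hides powers of $\log n$. Their method handles bounds on single variables at no extra cost. Other local constraints count towards the rank, so $K$ blocks with $m_0$ rows each and $k$ linking rows give $\tilde O(\sqrt{k+Km_0})$.

Decomposition IPAs for two-stage stochastic programs also have bounds that grow polynomially with the number of scenarios (Zhao 2001). Mehrotra and Özevin (2010) removed this dependence under a probabilistic assumption. It can be avoided outside the class of IPAs, too. Decomposition by the cutting plane method of Vaidya (1996) takes about $k\log(1/\epsilon)$ rounds, each of which solves all the blocks accurately. Cslovjecsek et al. (2021) give a parallel method whose dependence on $k$ is exponential. Finally, the method of Jiang et al. (2026) has a logarithmic number of outer iterations on every problem, but each contains a long sequential inner loop.

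In this paper we give an explicit rule for the target with which $\tilde O(\sqrt{km_0})$ full-Newton steps per halving suffice, whatever the number of blocks. The rule covers linking rows, linking columns and any other coupling of low rank. For a fixed number $h$ of nested levels, the bound is $\tilde O(\sqrt{k_1\cdots k_h})$. The case $h=1$ is the iteration bound of Lee and Sidford. For $h\ge2$ we know of no earlier IPA whose unconditional iteration bound on this class is polylogarithmic in the number of blocks. The decomposition of the matrix must be supplied with the input.

Three ideas are taken from Lee and Sidford: weights derived from leverage scores, a norm that mixes Euclidean and componentwise information, and damping by a factor $1-\Theta(1/\log n)$. A primal-dual target of this kind was used by van den Brand et al. (2020). The new ingredient is a recursive weight function, together with a norm in which it is almost nonexpansive on all blocks at once.

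Section 2 describes the search directions and the class of matrices. The algorithm is stated in Sect. 3 and analysed in Sect. 4, and Sect. 5 contains the iteration bound. Section 6 treats the cost of an iteration and three applications. Section 7 lists open questions.

## 2 Preliminaries

We study the primal-dual pair
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. Operations on vectors are componentwise, and $e$ is the all-one vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For an index set $C$, let $I_C$ be the coordinate projection onto $C$, and put $f_C=I_Cf$ and $f(C)=\sum_{i\in C}f_i$.

A strictly feasible point $(x^0,y^0,s^0)$ is assumed to be given, with
$$x^0s^0\ge\frac{\zeta}{n^2}\,e,\qquad \zeta:=(x^0)^Ts^0. \tag{1}$$
Every point of the central path satisfies this condition.

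For a target $w>0$, we write the equation $xs=w$ as $\psi(xs/w)=\psi(e)$. Linearization gives
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=w\,\frac{\psi(e)-\psi(xs/w)}{\psi'(xs/w)}. \tag{2}$$
Given $\mu>0$, let
$$v=\sqrt{\frac{xs}{\mu}},\quad t=\sqrt{\frac w\mu},\quad d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s},\quad p_\psi(\xi)=\frac{\psi(1)-\psi(\xi^2)}{\xi\,\psi'(\xi^2)}.$$
The last equation of (2) becomes $d_x+d_s=t\,p_\psi(v/t)$. We only require that $p_\psi$ is defined near $1$ and satisfies
$$|p_\psi(\xi)-2(1-\xi)|\le3(1-\xi)^2\qquad\text{for }|1-\xi|\le\tfrac1{10}. \tag{3}$$
For the identity, the square root and their difference, the left-hand side equals $(1-\xi)^2/\xi$, $0$ and $2(1-\xi)^2/(2\xi-1)$, respectively. Hence all three functions satisfy (3).

**Definition 1** Let $1\le k_1,\dots,k_h\le n$ be integers. A matrix has *type* $(k_1)$ if its rank is at most $k_1$. For $h\ge2$, it has type $(k_1,\dots,k_h)$ if, after permuting rows and columns, it equals
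$$\operatorname{diag}(A_1,A_2,\dots)+L,$$
where $\operatorname{rank}L\le k_1$ and each $A_i$ has type $(k_2,\dots,k_h)$. The number and sizes of the $A_i$ are arbitrary, and zero blocks are allowed.

From now on $A$ is given with such a decomposition. It determines partitions $\mathcal P_0,\dots,\mathcal P_h$ of the column indices, each refining the previous one. The partition $\mathcal P_0$ has a single member, and $\mathcal P_h$ consists of singletons. A member of $\mathcal P_j$ is called a *block of level* $j$, and equal sets of different levels count as different blocks.

We write $B\succ C$ if $B$ contains $C$ and has smaller level. If the levels differ by one, $C$ is a *child* of $B$. Each block $B$ of level $j<h$ carries a matrix $A_B$ of type $(k_{j+1},\dots,k_h)$. On level $h$ we put $A_B=0$.

Let $R_B\subseteq\mathbb R^n$ be the row space of $A_B$, extended by zeros outside $B$. For a block of level $j<h$, define
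$$R_B^-=\bigoplus_{C\text{ child of }B}R_C,\qquad R_B^0=R_B\cap R_B^-.$$

**Lemma 1** *If $B$ has level $j<h$, then $R_B^0$ has codimension at most $k_{j+1}$ in both $R_B$ and $R_B^-$.*

*Proof* The space $R_B^-$ is the row space of $A_B-L$ for some $L$ of rank at most $k_{j+1}$. The maps $A_B^T$ and $(A_B-L)^T$ agree on $\ker L^T$, which has codimension at most $k_{j+1}$. The common image of this kernel lies in $R_B^0$. $\square$

For $u\in\mathbb R^n$, let $D=\operatorname{diag}(\exp(u/2))$. Denote by $P_B$, $P_B^-$ and $P_B^0$ the orthogonal projections onto $DR_B$, $DR_B^-$ and $DR_B^0$. For the block of level $0$ we write $P(u)$ instead of $P_B$. The matrices
$$E_B^+=P_B-P_B^0,\qquad E_B^-=P_B^--P_B^0$$
are orthogonal projections supported on $B$. Let $\sigma^B\ge0$ be the diagonal of $E_B^++E_B^-$. By Lemma 1, the sum $\sigma^B(B)$ is at most $2k_{j+1}$, and it does not depend on $u$. We also have
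$$\|E_B^+I_C\|+\|E_B^-I_C\|\le\sqrt{2\sigma^B(C)}. \tag{4}$$
The projection $P_B^-$ is the sum of the $P_C$ over the children of $B$. Telescoping therefore gives
$$P_BI_C=P_C+\sum_{B\succeq K\succ C}(E_K^+-E_K^-)I_C\qquad(B\succeq C). \tag{5}$$

## 3 The target-following algorithm

We use the parameters
$$\eta=\frac1{6\log(2n)},\qquad\gamma=\frac{\eta}{100},\qquad\kappa=\frac\gamma h,\qquad\lambda_j=\sqrt{\frac{3k_j}{\kappa}},$$
$$\Lambda_0=1,\qquad\Lambda_j=\frac{\lambda_j\Lambda_{j-1}}{\gamma},\qquad\tau=\frac{\gamma}{4\Lambda_h},\qquad\theta=\gamma\tau.$$
The inequality $\gamma<1/800$ will be used without comment. For a block $C$ of level $j$, we put $\Lambda_C=\Lambda_j$.

The weight vector $g(u)$ is built level by level:
$$g^0=\frac en,\qquad g^{j+1}=g^j+\sum_{B\in\mathcal P_j}\alpha_B\sigma^B,\qquad\alpha_B=\frac{\kappa\,g^j(B)}{2k_{j+1}},\qquad g(u)=g^h. \tag{6}$$
Thus every block increases the weight it has received by a fraction of at most $\kappa$. It places the increase on the coordinates where its own coupling acts most strongly.

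The target is $w=\omega+\mu g(\bar u)$, where $\bar u$ follows $u=\log(x/s)$ with a small lag. Initially $\omega=x^0s^0$ and $\mu$ is tiny. In a first phase, $\mu$ grows until $\omega$ is negligible. Then $\omega$ is dropped and $\mu$ decreases. The method is shown in Fig. 1.

---

**Input:** a decomposition of $A$ as in Definition 1; a strictly feasible point satisfying (1); an accuracy $0<\epsilon<\zeta$; a function $\psi$ satisfying (3).

**Initialize** $(x,y,s):=(x^0,y^0,s^0)$, $\ \omega:=x^0s^0$, $\ \mu:=\tau^2\zeta/n^2$, $\ \bar u:=\log(x^0/s^0)$.

**While** $x^Ts>\epsilon$ **do**

1. Set $u:=\log(x/s)$ and $w:=\omega+\mu g(\bar u)$.
2. Solve (2) and set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.
3. Set $u^+:=\log(x/s)$ and $\bar u:=\bar u+(1-\eta)(u^+-u)+\theta(u-\bar u)$.
4. If $\mu\ge n\zeta/\theta$, set $\omega:=0$.
5. If $\omega\ne0$, set $\mu:=\exp(\theta)\mu$. Otherwise set $\mu:=\exp(-\theta)\mu$.

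---

**Fig. 1** The algorithm

For $g>0$ we introduce the norm
$$\|f\|_g=\max_C\frac{\|f_C\|}{\Lambda_C\sqrt{g(C)}},$$
where $C$ runs over the blocks of all levels. This norm is monotone in $|f|$, and it satisfies
$$\|\sqrt g\|_g=1,\qquad|f|\le\Lambda_h\|f\|_g\sqrt g,\qquad\|f\|_{g'}\le\sqrt\rho\,\|f\|_g\ \text{ if }g'\ge g/\rho. \tag{7}$$
Our proximity measure is
$$\delta=\|v-t\|_g,\qquad\text{where } g=g(\bar u),\quad t=\sqrt{\omega/\mu+g}.$$
We will show that $\delta\le\tau$ and $\|u-\bar u\|_\infty\le1$ at the start of every iteration.

## 4 Analysis of the algorithm

The first lemma shows that, in the norm $\|\cdot\|_g$, a block is only weakly affected by the blocks above it.

**Lemma 2** *Let $g$ and the vectors $\sigma^K$ be computed at the same $u$.*

(a) *We have $g\ge e/n$, and $g^j(B)\le g(B)\le(1+2\gamma)g^j(B)$ for every block $B$ of level $j$. In particular, $1\le e^Tg\le1+2\gamma$.*

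(b) *For every block $C$ and every $f\in\mathbb R^n$,*
$$\sum_{K\succ C}\sqrt{\sigma^K(C)}\,\|f_K\|\le2\gamma\Lambda_C\sqrt{g(C)}\,\|f\|_g.$$

*Proof* Each stage of (6) from level $j$ onwards multiplies the weight of $B$ by a factor between $1$ and $1+\kappa$. Since $(1+\kappa)^h\le1+2\gamma$, part (a) follows.

Let $K\succ C$ have level $l$. From $\alpha_K\sigma^K\le g$ and part (a), we get
$$\sigma^K(C)\le\frac{2k_{l+1}\,g(C)}{\kappa\,g^l(K)}\le\lambda_{l+1}^2\frac{g(C)}{g(K)}.$$
The term belonging to $K$ is therefore at most
$$\lambda_{l+1}\Lambda_l\sqrt{g(C)}\,\|f\|_g=\gamma\Lambda_{l+1}\sqrt{g(C)}\,\|f\|_g.$$
Summing over $l$ and using $\Lambda_{l+1}\ge2\Lambda_l$ proves (b). $\square$

### 4.1 The sensitivity of the weights

A Newton step changes $u$, and this moves the target. The target must not move farther than the iterate did, so we need a Lipschitz constant very close to one. The next proof follows the pattern of the chain rule for Fisher information.

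**Lemma 3** *Let $g=g(u)$, and let $\dot g$ be its derivative at $u$ in a direction $z$. Then*
$$\|\dot g/\sqrt g\|_g\le(1+10\gamma)\|\sqrt g\,z\|_g.$$

*Proof* We may assume $\|\sqrt g\,z\|_g=1$. Dots denote derivatives in the direction $z$. We put $Z=\operatorname{diag}(z)$ and use the convention $0/0=0$.

*Step 1: the derivative of $\sigma^B$.* Each projection $P$ onto a scaled subspace has the form $DY(Y^TD^2Y)^{-1}Y^TD$ with $Y$ fixed. Hence $\dot P=\frac12(ZP+PZ)-PZP$. Subtracting two such formulas gives
$$\dot E_B^\pm=\tfrac12\big(M^\pm ZE_B^\pm+E_B^\pm ZM^\pm\big),$$
where
$$M^+=I-P_B-P_B^0=I-2P_B^--E_B^++2E_B^-,\qquad M^-=I-P_B^--P_B^0=I-2P_B^-+E_B^-.$$
Each $M^\pm$ is a difference of two mutually orthogonal projections, so $\|M^\pm\|\le1$.

Let $e_i$ be the $i$th unit vector. Then $\dot\sigma_i^B=\sum_\pm(E_B^\pm e_i)^T(E_B^\pm ZM^\pm e_i)$. In particular, $\dot\sigma_i^B=0$ whenever $\sigma_i^B=0$. The Cauchy–Schwarz inequality gives
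$$\frac{(\dot\sigma_i^B)^2}{\sigma_i^B}\le\sum_\pm\|E_B^\pm ZM^\pm e_i\|^2. \tag{8}$$
For every index set $K$ we have $\sum_\pm\|E_B^\pm ZI_K\|_F^2=\|(\sqrt{\sigma^B}z)_K\|^2$. Summing (8) over $B$ thus yields
$$\sum_{i\in B}\frac{(\dot\sigma_i^B)^2}{\sigma_i^B}\le\sum_{i\in B}\sigma_i^Bz_i^2. \tag{9}$$

Now let $B\succ C$. We apply (5) to the child of $B$ that contains $C$ and obtain
$$M^\pm I_C=I_C(I-2P_C)+\sum_{B\succeq K\succ C}I_KY_K^\pm I_C.$$
Here $Y_K^\pm$ is a combination of $E_K^+$ and $E_K^-$ with coefficients in $[-2,2]$. By (4), $\|Y_K^\pm I_C\|\le3\sqrt{\sigma^K(C)}$. Since $I-2P_C$ is orthogonal, (8) and the triangle inequality imply
$$\Big(\sum_{i\in C}\frac{(\dot\sigma_i^B)^2}{\sigma_i^B}\Big)^{1/2}\le\|(\sqrt{\sigma^B}z)_C\|+3\sum_{K\succ C}\sqrt{\sigma^K(C)}\,\|(\sqrt{\sigma^B}z)_K\|. \tag{10}$$

*Step 2: the blocks above $C$.* Put $\pi^B=\alpha_B\sigma^B$ and $\rho_B=\dot\alpha_B/\alpha_B$, so that $\dot\pi^B=\alpha_B\dot\sigma^B+\rho_B\pi^B$. Define
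$$\Phi_j(C)=\sum_{i\in C}\ \sum_{B\text{ of level}<j}\frac{(\dot\pi_i^B)^2}{\pi_i^B}.$$
The Cauchy–Schwarz inequality and (6) give
$$\sum_{i\in C}\frac{\dot g_i^2}{g_i}\le\Phi_h(C),\qquad g^j(B)\rho_B^2=\frac{\dot g^j(B)^2}{g^j(B)}\le\Phi_j(B)\quad(B\in\mathcal P_j,\ j<h). \tag{11}$$
We claim that every block $C$ of level $j$ satisfies
$$\sqrt{\Phi_j(C)}\le\|(\sqrt{g^j}\,z)_C\|+8\gamma\Lambda_C\sqrt{g(C)}, \tag{12}$$
and that $|\rho_C|\le2\Lambda_C$ if $j<h$.

Both statements are trivial for $j=0$. Let $j\ge1$, and assume them for smaller levels. We multiply (10) by $\sqrt{\alpha_B}$ and apply Minkowski's inequality over the blocks $B\succ C$. Since $\sum_{B\succ C}\pi^B\le g^j\le g$, this gives
$$\sqrt{\Phi_j(C)}\le\|(\sqrt{g^j}\,z)_C\|+3\sum_{K\succ C}\sqrt{\sigma^K(C)}\,\|(\sqrt g\,z)_K\|+\sqrt{g(C)}\max_{B\succ C}|\rho_B|.$$
The second term is at most $6\gamma\Lambda_C\sqrt{g(C)}$ by Lemma 2(b). The third is at most $2\Lambda_{j-1}\sqrt{g(C)}\le2\gamma\Lambda_C\sqrt{g(C)}$. This proves (12). If $j<h$, then (11), (12) and Lemma 2(a) give
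$$|\rho_C|\le(1+8\gamma)\sqrt{1+2\gamma}\,\Lambda_C\le2\Lambda_C,$$
which completes the induction.

*Step 3: the blocks inside $C$.* Let $B\preceq C$ have level $l<h$. Since $\sigma^B(B)$ is constant, we have $\sum_{i\in B}\dot\sigma_i^B=0$. The mixed term in the next expansion therefore vanishes, and (9) and (11) give
$$\sum_{i\in B}\frac{(\dot\pi_i^B)^2}{\pi_i^B}=\alpha_B\sum_{i\in B}\frac{(\dot\sigma_i^B)^2}{\sigma_i^B}+\rho_B^2\,\pi^B(B)\le\sum_{i\in B}\pi_i^Bz_i^2+\kappa\,\Phi_l(B).$$
Summing over the blocks of level $l$ inside $C$, we obtain
$$\Phi_{l+1}(C)\le(1+\kappa)\Phi_l(C)+\sum_{i\in C}(g_i^{l+1}-g_i^l)z_i^2\qquad(j\le l<h).$$
Consequently,
$$\Phi_h(C)\le(1+2\gamma)\Big(\Phi_j(C)+\sum_{i\in C}(g_i-g_i^j)z_i^2\Big).$$
By (12) and the triangle inequality in the plane,
$$\sqrt{\Phi_h(C)}\le(1+\gamma)\Big(\|(\sqrt g\,z)_C\|+8\gamma\Lambda_C\sqrt{g(C)}\Big)\le(1+10\gamma)\Lambda_C\sqrt{g(C)}.$$
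The first inequality in (11) finishes the proof. $\square$

**Lemma 4** *Let $g=g(u)$, $g^+=g(u+z)$ and $N=\|\sqrt g\,z\|_g\le2\tau$. Then $\|\log(g^+/g)\|_\infty\le\gamma$ and*
$$\|\sqrt{g^+}-\sqrt g\|_g\le\tfrac12(1+12\gamma)N.$$

*Proof* For $0\le\xi\le1$, put $g_\xi=g(u+\xi z)$. As long as $\|\log(g_\xi/g)\|_\infty\le\gamma$, Lemma 3 and (7) give
$$\|\dot g_\xi/\sqrt{g_\xi}\|_{g_\xi}\le(1+10\gamma)\exp(\gamma)N.$$
Since $\Lambda_hN\le\gamma/2$, it follows from (7) that $\|\dot g_\xi/g_\xi\|_\infty<\gamma$. By continuity, the bound on $\log(g_\xi/g)$ holds on all of $[0,1]$.

Using (7) again, the derivative of $\sqrt{g_\xi}$ has $\|\cdot\|_g$-norm at most
$$\tfrac12(1+10\gamma)\exp(3\gamma/2)N\le\tfrac12(1+12\gamma)N.$$
Integration over $\xi$ gives the result. $\square$

### 4.2 The Newton step

Let $u=\log(x/s)$, $p=d_x+d_s$ and $q=d_x-d_s$. The first two equations of (2) show that $d_s=P(u)p$, so $q=(I-2P(u))p$. This reflection preserves the Euclidean norm. We show that it is almost nonexpansive in our norm, even though the weights are computed at $\bar u$.

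**Lemma 5** *Let $\|u-\bar u\|_\infty\le1$ and $g=g(\bar u)$. Then, for every $p\in\mathbb R^n$,*
$$\|(I-2P(u))p\|_g\le(1+33\gamma)\|p\|_g.$$

*Proof* Quantities computed at $\bar u$ carry a bar. Put $f=P(u)p$, $f'=p-f$ and $q=f'-f$, and fix a block $C$.

The vector $\bar f=\bar DD^{-1}f$ satisfies $P(\bar u)\bar f=\bar f$. The vector $\bar f'=\bar D^{-1}Df'$ satisfies $P(\bar u)\bar f'=0$. The transpose of (5) therefore gives
$$(I_C-\bar P_C)\bar f=\sum_{K\succ C}I_C(\bar E_K^+-\bar E_K^-)\bar f_K,\qquad\bar P_C\bar f'=-\sum_{K\succ C}I_C(\bar E_K^+-\bar E_K^-)\bar f'_K.$$

Now $\|(I_C-P_C)f\|$ is the distance from $f_C$ to $DR_C$, and $\|P_Cf'\|$ is the distance from $f'_C$ to $D^{-1}R_C^\perp$. Passing between $u$ and $\bar u$ changes these distances, and the norms of $f_K$ and $f'_K$, by a factor of at most $\exp(1/2)$. We apply (4) and Lemma 2(b). Since $2\sqrt2\exp(1)<8$, we find
$$\|(I_C-P_C)f\|+\|P_Cf'\|\le8\gamma\Lambda_C\sqrt{g(C)}\,\big(\|f\|_g+\|f'\|_g\big).$$

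On the other hand,
$$q_C=(I_C-2P_C)p-2(I_C-P_C)f+2P_Cf',$$
and the first term has norm $\|p_C\|$. Since $f=(p-q)/2$ and $f'=(p+q)/2$, we conclude that
$$\|q\|_g\le\|p\|_g+16\gamma\big(\|p\|_g+\|q\|_g\big).$$
It remains to note that $(1+16\gamma)/(1-16\gamma)\le1+33\gamma$. $\square$

**Lemma 6** *Let $(x,y,s)$ be strictly feasible, with $\delta\le\tau$ and $\|u-\bar u\|_\infty\le1$. Then the full-Newton step gives a strictly feasible point $(x^+,y^+,s^+)$. Moreover, $v'=\sqrt{x^+s^+/\mu}$ and $u^+=\log(x^+/s^+)$ satisfy*
$$\|v'-t\|_g\le\gamma\tau,\qquad\|\sqrt g\,(u^+-u)\|_g\le2(1+35\gamma)\tau.$$

*Proof* From (7) and $t\ge\sqrt g$, we have $|v-t|\le\gamma t/4$. Hence (3) applies, and
$$|p-2(t-v)|\le\frac{3(t-v)^2}{t}\le\gamma|t-v|.$$
Thus $\|p\|_g\le(2+\gamma)\tau$. By Lemma 5 and (7),
$$\|q\|_g\le2(1+34\gamma)\tau,\qquad|q|\le0.53\,\gamma t.$$

The vector $a=v+p/2$ satisfies $|a-t|\le\gamma|t-v|/2\le\gamma^2t/8$. It follows that $v+d_x=a+q/2$ and $v+d_s=a-q/2$ are positive. This proves strict feasibility.

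Next, $v'=\sqrt{a^2-q^2/4}$, so $0\le a-v'\le q^2/(4a)\le\gamma|q|/7$. Therefore
$$\|v'-t\|_g\le\frac{\gamma\tau}2+\frac\gamma7\|q\|_g\le\gamma\tau.$$
Finally,
$$|u^+-u|=\Big|\log\frac{a+q/2}{a-q/2}\Big|\le\frac{|q|}{a-|q|/2}\le\Big(1+\frac\gamma2\Big)\frac{|q|}{t}.$$
Multiplying by $\sqrt g\le t$ gives the second bound. $\square$

### 4.3 The effect of the target update

**Lemma 7** *Under the assumptions of Lemma 6, the proximity after a complete iteration satisfies $\delta^+\le\tau$.*

*Proof* Recall that $\eta=100\gamma$ and $\theta=\gamma\tau$. Step 3 of the algorithm and Lemma 6 give
$$\|\sqrt g\,(\bar u^+-\bar u)\|_g\le2(1-\eta)(1+35\gamma)\tau+\theta\le2(1-64\gamma)\tau.$$
By Lemma 4, the vector $g^+=g(\bar u^+)$ satisfies $\|\log(g^+/g)\|_\infty\le\gamma$ and
$$\|\sqrt{g^+}-\sqrt g\|_g\le(1-52\gamma)\tau.$$

Put $t'=\sqrt{(\omega^++\mu^+g^+)/\mu}$ and $t''=\sqrt{\omega^+/\mu+g}$. For $a\ge0$, the function $\xi\mapsto\sqrt{a+\xi^2}$ is $1$-Lipschitz. Hence
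$$|t'-t''|\le\big|\sqrt{\mu^+/\mu}\,\sqrt{g^+}-\sqrt g\big|\le|\sqrt{g^+}-\sqrt g|+\theta\sqrt g.$$
If $\omega^+=\omega$, then $t''=t$. Otherwise $\omega^+=0$ and $\omega/\mu\le\theta e/n\le\theta g$, so $|t''-t|\le\theta\sqrt g$. In both cases Lemma 6 yields
$$\|v'-t'\|_g\le\gamma\tau+(1-52\gamma)\tau+2\theta=(1-49\gamma)\tau.$$
Since $v^+-t^+=\sqrt{\mu/\mu^+}\,(v'-t')$, it follows from (7) that
$$\delta^+\le\exp\Big(\frac{\theta+\gamma}2\Big)(1-49\gamma)\tau\le\tau.\qquad\square$$

### 4.4 Bounding the lag

The factor $1-\eta$ in Step 3 makes $\bar u$ fall behind $u$. The vector $u$ may travel a long way while $\mu$ is halved, but its net displacement is only $O(\log n)$. This keeps the lag bounded. In the next lemma, superscripts are iteration numbers.

**Lemma 8** *Suppose that the iterates $0,\dots,k$ are strictly feasible and satisfy $\delta\le\tau$. Then $\|u^k-\bar u^k\|_\infty\le1$.*

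*Proof* Each of these iterates satisfies $|v-t|\le\gamma t/4$. By (1) and Lemma 2(a), its target satisfies $w_i\ge e^Tw/n^2$ for all $i$. Therefore
$$x_is_i\ge\frac{x^Ts}{2n^2},\qquad0.99\le\frac{x^Ts}{e^T\omega+\mu}\le1.01. \tag{13}$$
In one iteration, $e^T\omega+\mu$ changes by a factor of at most $\exp(\theta)$. An additional factor of at most $2$ occurs once, when $\omega$ is dropped. Writing $\zeta_j=(x^j)^Ts^j$, we get
$$|\log(\zeta_k/\zeta_j)|\le1+\theta(k-j)\qquad(j\le k).$$

The vectors $x^k-x^j$ and $s^k-s^j$ are orthogonal. Hence $(x^k)^Ts^j+(x^j)^Ts^k=\zeta_k+\zeta_j$, and (13) gives
$$\exp(u_i^k-u_i^j)=\frac{(x_i^ks_i^j)^2}{x_i^ks_i^k\,x_i^js_i^j}\le4n^4\frac{(\zeta_k+\zeta_j)^2}{\zeta_k\zeta_j}\le16n^4\max\Big\{\frac{\zeta_k}{\zeta_j},\frac{\zeta_j}{\zeta_k}\Big\}.$$
The same bound holds with $j$ and $k$ exchanged. Thus
$$\|u^k-u^j\|_\infty\le4\log(2n)+1+\theta(k-j). \tag{14}$$

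The lag $r^j=u^j-\bar u^j$ satisfies $r^0=0$ and $r^{j+1}=(1-\theta)r^j+\eta(u^{j+1}-u^j)$. For $k\ge1$, summation by parts gives
$$r^k=\eta\sum_{l=1}^k\beta_l\,(u^k-u^{k-l}),$$
where $\beta_l=\theta(1-\theta)^{l-1}$ for $l<k$ and $\beta_k=(1-\theta)^{k-1}$. These numbers form a truncated geometric distribution, so $\sum_l\beta_l=1$ and $\sum_ll\beta_l\le1/\theta$. By (14),
$$\|r^k\|_\infty\le\eta\,\big(4\log(2n)+2\big)\le1.\qquad\square$$

## 5 Iteration bound

**Lemma 9** *Every iterate is strictly feasible and satisfies $\delta\le\tau$. The algorithm stops after at most*
$$3+\frac1\theta\log\frac{n^4\zeta}{\theta^4\epsilon}$$
*iterations.*

*Proof* At the start we have $\bar u=u$ and $t=\sqrt{v^2+g}$. Also $v\ge e/\tau$ by (1). Hence $0\le t-v\le g/(2v)\le\tau\sqrt g$, and so $\delta\le\tau$. Lemmas 6–8 now give the first assertion by induction.

The parameter $\mu$ reaches $n\zeta/\theta$ after at most $1+\theta^{-1}\log(n^3/(\theta\tau^2))$ iterations. At that moment $\mu\le\exp(\theta)n\zeta/\theta$. After at most $2+\theta^{-1}\log(2n\zeta/(\theta\epsilon))$ further iterations, we have $\omega=0$ and $\mu\le\epsilon/2$. Then $x^Ts\le\epsilon$ by (13). Adding the two counts and using $2\theta^2\le\tau^2$ completes the proof. $\square$

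We can now state the main result.

**Theorem 1** *Let $A$ be given with a decomposition of type $(k_1,\dots,k_h)$. Assume that the starting point is strictly feasible and satisfies (1), and that $\psi$ satisfies (3). Then, for $0<\epsilon<\zeta$, the algorithm in Fig. 1 is well defined. It returns a strictly feasible solution with $x^Ts\le\epsilon$ after at most $3+\theta^{-1}\log(n^4\zeta/(\theta^4\epsilon))$ full-Newton steps, where*
$$\frac1\theta=4\,(3h)^{h/2}\big(600\log(2n)\big)^{(3h+4)/2}\sqrt{k_1k_2\cdots k_h}.$$
*For fixed $h$, the number of steps is*
$$O\Big(\sqrt{k_1k_2\cdots k_h}\,(\log n)^{(3h+4)/2}\log\frac{n\zeta}{\epsilon}\Big).$$

*Proof* We have $1/\theta=4\Lambda_h/\gamma^2$ and $\Lambda_h=(3h/\gamma^3)^{h/2}\sqrt{k_1\cdots k_h}$. For fixed $h$, the inequalities $k_j\le n$ give $\log(1/\theta)=O(\log n)$. Both bounds follow from Lemma 9. $\square$

If no starting point is known, the usual big-$M$ problem (Kojima et al. 1989) supplies one on its central path. The matrix of that problem differs from $A$, padded with zeros, in one row and one column. Hence the theorem applies to it with $k_1+2$ in place of $k_1$.

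## 6 Cost of an iteration and applications

We first show that selecting the target requires only the kind of linear algebra already used for the Newton step. Arithmetic operations, elementary functions and $p_\psi$ are counted at unit cost.

**Proposition 1** *Let $\bar k=k_1+\dots+k_h$. After a preprocessing that depends only on the decomposition of $A$, the vectors $x$, $s$ and $\bar u$ can be updated with $O(n\bar k^2)$ operations per iteration. Alternatively, an iteration can be performed in parallel time $O(h\log^2n)$ with $n\bar k^{O(1)}$ operations.*

*Proof* For each block $B$ of level $j<h$, the preprocessing finds matrices $F_B$ and $G_B$ with independent columns such that
$$R_B=R_B^0\oplus\operatorname{im}F_B,\qquad(R_B^0)^\perp=(R_B^-)^\perp\oplus\operatorname{im}G_B.$$
The complements are taken in $\mathbb R^B$. By Lemma 1, each matrix has at most $k_{j+1}$ columns. Then $E_B^-$ and $E_B^+$ have the form $Y(Y^TY)^{-1}Y^T$, with
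$$Y=P_B^-D^{-1}G_B\qquad\text{and}\qquad Y=(I-P_B^-+E_B^-)DF_B,$$
respectively.

We compute these factored forms from the last level upwards. Since $P_B^-=\sum_{K\prec B}(E_K^+-E_K^-)$, where $K$ runs over blocks of level less than $h$, applying $P_B^-$ to a vector costs $O(|B|\bar k)$. Hence the two factored forms and $\sigma^B$ cost $O(|B|k_{j+1}\bar k)$. The sum over all blocks is $O(n\bar k^2)$.

This computation at $\bar u$ gives $g(\bar u)$. The same computation at $u$ gives $d_s=P(u)p$ and $d_x=p-d_s$.

The blocks of one level can be treated independently. Each needs a bounded number of rounds of matrix products and two inversions of order at most $k_{j+1}$. An inversion of order $k$ takes parallel time $O(\log^2k)$ with $k^{O(1)}$ operations (Csanky 1976). $\square$

The vector $y$ is not needed during the iterations, and it can be recovered from $A^Ty=c-s$ at the end.

**Corollary 1** *Let the starting point and $\psi$ be as in Theorem 1, and put $\ell=\log(n\zeta/\epsilon)$. Then the algorithm has the following iteration bounds.*

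(a) *$O(\sqrt{km_0}\,\ell\log^5n)$ for a block-angular problem with $k\ge1$ linking rows and columns in total, whose blocks have at most $m_0$ rows.*

(b) *$O(\sqrt{n_1\cdots n_h}\,\ell\log^{(3h+4)/2}n)$ for a stochastic LO problem in standard form on a finite scenario tree with a fixed number $h$ of stages, where each node of stage $j$ has at most $n_j$ variables.*

(c) *$O(\sqrt{rN}\,\ell\log^5n)$ for a minimum cost flow problem with $r$ commodities, $N$ vertices and a joint capacity on each arc.*

*Proof* (a) The linking rows and columns form a matrix of rank at most $k$. Hence $A$ has type $(k,m_0)$.

(b) The first-stage columns form a matrix of rank at most $n_1$. Subtracting it leaves one diagonal block for each second-stage node, together with a zero block. By induction, $A$ has type $(n_1,\dots,n_h)$.

(c) There are at most $rN$ independent conservation equations, which we treat as linking rows. The $r$ flow variables and the slack of an arc form a block with a single row. Hence (a) applies with $k=rN$ and $m_0=1$. $\square$

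In part (c), the rank of $A$ is at least the number of arcs, so the bound based on the rank is of order at least $N$ on dense graphs. For $r=1$, Lee and Sidford (2014) obtained $\tilde O(\sqrt N)$ iterations per halving, using the fact that each capacity constraint involves a single variable. Part (c) extends this iteration bound to several commodities.

## 7 Conclusions and future research

We have shown that an IPA can turn a given block decomposition into a smaller iteration bound by selecting its own targets. For a fixed number of levels, the bound depends on the ranks of the couplings and only polylogarithmically on the size of the problem. For this class of problems, the result answers the question of Darvay et al. (2020) about the selection of the target point. It does not single out a function $\psi$, since every function satisfying (3) gives the same bound.

The result concerns Newton steps and parallel time. It does not improve the best known sequential running times. The constants are large and we have carried out no numerical experiments, so the practical value of the weights (6) remains to be tested.

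Three questions are left open. The first is whether the product $k_1\cdots k_h$ can be replaced by the sum. The second is whether the exponential dependence on $h$ can be avoided. Staircase matrices need about $\log n$ levels of bounded rank, and Theorem 1 gives no improvement for them. The third is whether suitable targets can be found without knowing the decomposition.
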